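\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\hat{\mathcal R}}
\newcommand{\eps}{\varepsilon}

\title{One spare neuron exposes the spurious local minima\\
of piecewise linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Wang and Tao showed that networks of any depth with piecewise linear
activations have infinitely many spurious local minima when no affine map fits
the data. This paper proves their theorem in about a page of elementary
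calculus. One explicit family of networks contains both the local minima and
the points of lower risk. The only use of nonlinearity is to place one sample
at a turning point of one neuron. There is no case analysis and no appeal to
universal approximation. The argument also removes the original condition on
the slopes of the activation, and it needs an extra neuron only in the first
hidden layer. Like the original proof, it starts from a local minimizer of the
risk over affine maps. A four-point example shows that this premise, which the
original statement leaves implicit, cannot be omitted.
\end{abstract}

\section{Introduction}

A basic question about the loss surface of a neural network is whether it has
\emph{spurious} local minima, that is, local minima that are not global. Under
standard hypotheses, linear networks have none \citep{kawaguchi,laurent}.
Theorem~1 of \citet{he} shows that a single turning point in the activation
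changes the answer:
\begin{quotation}
\noindent\emph{Whatever its depth and output dimension, a network whose
activations are piecewise linear but not affine has infinitely many spurious
local minima.}
\end{quotation}
Their loss is continuously differentiable, with nonzero gradient at every wrong
prediction. They list four conditions: (1) no affine map fits the data; (2) no
input is repeated; (3) each hidden layer has more neurons than the output; and
(4) the two slopes at some turning point have nonzero sum. Their proof also
takes as given a locally optimal affine predictor $A$.

This paper gives a short proof that discards (4) and weakens (3). We let the
network compute $A$, and we keep one spare neuron in the first hidden layer,
with incoming weights $(w,b)$ and small outgoing weights $v$. The predictions
are then
\[
A(x_i)+h(w^Tx_i+b)\,v ,
\]
where $h$ is the activation. Two observations finish the proof. (a) When $v=0$
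and every neuron works inside a linear piece, all nearby networks are affine on
the data, so we are at a local minimum. (b) While $v=0$, changing $(w,b)$ costs
nothing. If the minimum were global, the gradient in $v$ would therefore vanish
for every $(w,b)$. But for a suitable $w$ this gradient, as a function of $b$,
has a corner, and the zero function has none.

\textbf{Notations.} The output dimension is $m$. Affine maps are identified
with their coefficients. Functions of a real variable act on vectors coordinate
by coordinate. The symbol $P$ denotes projection onto the first $m$
coordinates, and $\mathbf 0$ denotes a block of zeros, possibly empty, that
pads a vector to the required length.

\section{Related work}

Several works construct both a local minimum and a better point by hand.
\citet{yun} treat one hidden layer, scalar output, squared loss and ReLU-like
activations. They obtain local minima by making the network imitate the best
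affine predictor. Our Step (a) is their idea, which also appears in
\citet{goldblum} and \citet{ding}. To find a better point, they sort the
samples by predicted value and cut the list with a pair of opposed neurons;
ties need a separate perturbation argument. \citet{he} develop this into a
separation lemma and reach the general theorem in three stages, each with its
own two constructions. \citet{liu} fits different affine maps to different
groups of samples, using ReLU networks with at least two hidden layers of width
$2m$.

The closest work, and the simplest earlier proof known to us, is that of
\citet{ck}, which follows the squared-loss analysis of \citet{christof}. From
the universal approximation theorem \citep{pinkus} they deduce that the set of
functions computed by a deep network has no supporting half-space, and they use
this to show that the affine local minima are spurious. Their Theorem~3.1
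allows more general activations than ours, as well as infinite data sets. It is
stated for scalar output, width at least two in every hidden layer, and a
globally optimal affine predictor; an extension to vector outputs is indicated
in a remark. The principle of our Step (b), that a nonzero loss gradient must
correlate with something the unused neurons can compute, is theirs.

The other ingredients also have precedents. The freedom to move a neuron whose
outgoing weights vanish is classical \citep{fukumizu}. Our
Lemma~\ref{lem:corner} is a finite-sample case of the \emph{discriminatory}
property of \citet{cybenko}, which \citet{jentzen} use to lower the risk of a
shallow network by adding a neuron. Proving linear independence by isolating
the singularity of one summand is a standard device, used for ReLU features by
\citet{du}, among others. Our contribution is an arrangement in which this
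device, applied once, is all that spuriousness requires. No result cited in
this section is used in the proofs.

\section{One spare neuron gives infinitely many spurious local minima}

This section fixes the setting, states the theorem and outlines its proof.

\subsection{Preliminaries}

The data are $(x_1,y_1),\dots,(x_n,y_n)\in\R^{d_0}\times\R^m$. A network with
$L\ge2$ layers and widths $d_1,\dots,d_L$, where $d_L=m$, has as its parameter
a tuple $\theta=(T_1,\dots,T_L)$ of affine maps
$T_j:\R^{d_{j-1}}\to\R^{d_j}$. It computes
\[
N_\theta=T_L\circ h_{L-1}\circ T_{L-1}\circ\dots\circ h_1\circ T_1 .
\]
As in the proofs of \citet{he}, the output layer is affine and the activations
$h_j$ are continuous. Given a loss $l$, the empirical risks of a network and of
an affine map $A:\R^{d_0}\to\R^m$ are
\[
\risk(\theta)=\frac1n\sum_{i=1}^n l\bigl(y_i,N_\theta(x_i)\bigr),
\qquad
f(A)=\frac1n\sum_{i=1}^n l\bigl(y_i,A(x_i)\bigr).
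\]
A local minimum $\theta$ of $\risk$ is spurious if $\risk(\theta)>\inf\risk$.

\begin{definition}[Piecewise linear]
A continuous function $h:\R\to\R$ is piecewise linear if it is affine on each
component of the complement of a locally finite set. A \emph{turning point} is
a point at which $h$ is not differentiable.
\end{definition}

\begin{remark}
If such a function is not affine, then it has a piece of nonzero slope and an
isolated turning point. Apart from continuity, the proof uses nothing else
about the activations.
\end{remark}

\subsection{Main result}

We work under four assumptions.

\begin{assumption}\label{as:fit}
No affine map sends $x_i$ to $y_i$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:distinct}
$x_i\ne x_k$ whenever $i\ne k$.
\end{assumption}

\begin{assumption}\label{as:width}
$d_1\ge m+1$, and $d_j\ge m$ for $2\le j\le L-1$.
\end{assumption}

\begin{assumption}\label{as:exist}
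The affine risk $f$ has a local minimizer.
\end{assumption}

These compare with the hypotheses of \citet{he} as follows. The first two are
the same. The third is weaker than their requirement that $d_j\ge m+1$ in all
hidden layers. The fourth is not printed in their theorem, but it is the
opening hypothesis of their Lemma~4, on which all three stages of their proof
rest. It holds automatically for the squared loss, and without it their
statement is false (Section~\ref{sec:premise}). Their condition on the slopes
has no counterpart here.

\begin{theorem}\label{thm:main}
Let $h_1,\dots,h_{L-1}$ be piecewise linear and not affine. Let $l(y_i,\cdot)$
be differentiable, with nonzero gradient at every point other than $y_i$, for
each $i$. Under Assumptions \ref{as:fit}--\ref{as:exist}, $\risk$ has
infinitely many spurious local minima. More precisely, each local minimizer $A$
of $f$ gives an injective continuous curve of spurious local minima, all of
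risk $f(A)$.
\end{theorem}

This contains Theorem~1 of \citet{he}. It also contains their Corollary~3,
which removes the slope condition at the price of $d_1\ge m+2$.

\subsection{Proof skeleton}\label{sec:skeleton}

The complete proof is Appendix~\ref{app:proof}. An affine change of parameters
makes every activation the identity on $(-1,1)$. Small signals then pass through
any number of layers unchanged. We shrink $A$ by a factor $\eps$ in the first
layer, add the output of the spare neuron in the second, and undo the shrinking
in the last. For small $v$, this gives networks $\theta_\eps(w,b,v)$ with
predictions $A(x_i)+h_1(w^Tx_i+b)\,v$.

\textbf{Step (a): local minimality.} Near $\theta_\eps(0,0,0)$ the activations
act as the identity on the data. There $\risk(\theta)=f(T_L\circ\dots\circ T_1)$,
which is at least $f(A)$.

\textbf{Step (b): spuriousness.} Let $g_i$ be the gradient of the $i$-th loss
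at $A(x_i)$. At $v=0$ the risk is $f(A)$, and its gradient in $v$ is
$\frac1n\sum_i h_1(w^Tx_i+b)\,g_i$. Put one sample with $g_i\ne0$ at a turning
point, and no other sample. The sum is then not differentiable in $b$, so it is
nonzero for some $b$, and a small $v$ lowers the risk.

The savings over earlier proofs have three sources. (1) The direction $w$ is
unrelated to $A$. \citet{he} cut the data along a coordinate of $A$, which
forces them to sort the predictions, break ties and balance two small
parameters. None of this arises here. (2) The neurons that carry $A$ are never
touched. \citet{he} rebuild a coordinate of $A$ from two opposed neurons and
must divide by the sum of the slopes, which is the origin of their slope
condition. (3) The spare neuron is merged into the signal at the second layer.
Where \citet{ck} need universal approximation and a theorem on the image of a
whole deep network, we need a few lines about one neuron. For the same reason,
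the later layers need no extra width.

\section{The role of the affine minimizer}\label{sec:premise}

This section explains why Assumption~\ref{as:exist} appears in the statement.
It is not needed for the proof of Theorem~\ref{thm:main}. Proofs are in
Appendix~\ref{app:premise}.

\begin{proposition}[Coercive losses]\label{prop:coercive}
Assumption~\ref{as:exist} holds if each $l(y_i,u)$ is continuous in $u$ and
tends to $+\infty$ as $\|u\|\to\infty$. In particular, it holds for the squared
loss.
\end{proposition}

The softmax cross-entropy loss is $l(e_c,u)=\log\sum_k\exp(u_k)-u_c$, where
$e_c$ is the one-hot label of class $c$ and $m\ge2$. Its gradient
$\operatorname{softmax}(u)-e_c$ never vanishes, so it is an admissible loss
both here and in \citet{he}. For this loss, Assumption~\ref{as:exist} says that
logistic regression on the data has a maximum likelihood estimate. That can
fail even when the classes are not linearly separable.

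\begin{proposition}[The assumption cannot be omitted]\label{prop:counter}
There are four distinct points in $\R^2$, in two classes that no affine map
fits or strictly separates, on which a one-hidden-layer leaky ReLU network of
any width has no local minimum at all under the cross-entropy loss.
\end{proposition}

With width at least three, this example meets every printed hypothesis of
Theorem~1 of \citet{he}. So that theorem has to be read with the premise of its
proof, as we have done. \citet{ck} likewise assume that an affine minimizer
exists.

When the activation has a flat piece, a constant predictor can take the place
of the affine one. For scalar outputs this observation is in
\citet[Theorem~3.2]{ck}.

\begin{corollary}[Flat pieces]\label{cor:flat}
If $h_1$ is constant on an open interval, the first assertion of
Theorem~\ref{thm:main} remains true when Assumption~\ref{as:exist} is replaced
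by the existence of a local minimizer of $f$ among constant maps. This covers
ReLU networks under the cross-entropy loss whenever every class occurs in the
data.
\end{corollary}

\section{Conclusion and future directions}

The theorem of \citet{he} follows from two local features of the activation. A
linear piece lets the network inherit a local minimum from affine regression. A
turning point lets one spare neuron improve on it. The proof suggests two
questions.
\begin{itemize}
\item \textbf{Networks without a spare neuron.} Step (a) still works when
$d_1=m$. For which data and activations are the resulting minima spurious?
\item \textbf{Minima behind a barrier.} The minima found here can be left
without raising the risk, by moving first $(w,b)$ and then $v$. Which
conditions on the data force minima that cannot be left without raising it?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

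\subsection{One family of networks}

We may assume that
\begin{equation}\label{eq:id}
h_j(z)=z\qquad\text{for } |z|<1 \text{ and } 1\le j\le L-1 .
\end{equation}
Indeed, $h_j$ is affine with some slope $s\ne0$ on an interval $(p-r,p+r)$. The
function $\tilde h_j(z)=\bigl(h_j(p+rz)-h_j(p)\bigr)/(rs)$ is piecewise linear,
is not affine, and satisfies \eqref{eq:id}. We have
$h_j=\beta_j\circ\tilde h_j\circ\alpha_j$, where $\alpha_j(z)=(z-p)/r$ and
$\beta_j(z)=h_j(p)+rsz$. Absorbing $\alpha_j$ into $T_j$ and $\beta_j$ into
$T_{j+1}$ is an invertible affine change of parameters that preserves the
computed function. It therefore preserves local minima and their risks.

Let $A$ be a local minimizer of $f$. Let $\eps>0$ be small enough that
$\eps A(x_i)\in(-1,1)^m$ for all $i$. For $w\in\R^{d_0}$, $b\in\R$ and
$v\in\R^m$, define $\theta_\eps(w,b,v)$ by taking
\begin{align*}
T_1(x)&=\bigl(\eps A(x),\ w^Tx+b,\ \mathbf 0\bigr),\\
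T_2(z)&=\bigl(Pz+\eps z_{m+1}v,\ \mathbf 0\bigr),\\
T_j(z)&=\bigl(Pz,\ \mathbf 0\bigr)\qquad(3\le j\le L),
\end{align*}
and then dividing the last map $T_L$ by $\eps$ (this is $T_2$ if $L=2$).
Assumption~\ref{as:width} provides the coordinates needed.

On input $x_i$, the first hidden layer outputs
$\bigl(\eps A(x_i),\,h_1(w^Tx_i+b),\,\mathbf 0\bigr)$. The displayed map $T_2$
sends this to $(\eps u_i,\mathbf 0)$, where $u_i=A(x_i)+h_1(w^Tx_i+b)\,v$. For
fixed $(w,b)$ and all sufficiently small $v$, every $\eps u_i$ lies in
$(-1,1)^m$. By \eqref{eq:id} the remaining layers copy it, and the final
division returns $u_i$. Thus, for every $(w,b)$,
\begin{equation}\label{eq:risk}
\risk\bigl(\theta_\eps(w,b,v)\bigr)
=\frac1n\sum_{i=1}^n l\bigl(y_i,\ A(x_i)+h_1(w^Tx_i+b)\,v\bigr)
\qquad\text{for all $v$ near $0$.}
\end{equation}

\subsection{The two steps}

\begin{proof}[Proof of Theorem \ref{thm:main}]
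Put $\theta_\eps=\theta_\eps(0,0,0)$. Its risk is $f(A)$ by \eqref{eq:risk}. It
depends continuously on $\eps$, and injectively because its last layer is
$P/\eps$. It remains to show that it is a spurious local minimum.

\medskip
\textbf{Step (a). $\theta_\eps$ is a local minimum.}
At $\theta_\eps$, each hidden layer receives $(\eps A(x_i),\mathbf 0)$ on input
$x_i$, so all hidden pre-activations lie in $(-1,1)$. There are finitely many of
them and they are continuous in $\theta$, so the same holds for every
$\theta=(T_1,\dots,T_L)$ near $\theta_\eps$. For such $\theta$, \eqref{eq:id}
gives
\[
\risk(\theta)=f(T_L\circ\dots\circ T_1).
\]
The affine map $T_L\circ\dots\circ T_1$ is continuous in $\theta$ and equals $A$
at $\theta_\eps$. Since $A$ is a local minimizer of $f$, we get
$\risk(\theta)\ge f(A)$ near $\theta_\eps$.

\medskip
\textbf{Step (b). Some network has risk below $f(A)$.}
Let $g_i\in\R^m$ be the gradient of $l(y_i,\cdot)$ at $A(x_i)$. By
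Assumption~\ref{as:fit}, $A(x_k)\ne y_k$ for some $k$, and so $g_k\ne0$. By
\eqref{eq:risk}, at $v=0$ the function $v\mapsto\risk(\theta_\eps(w,b,v))$ has
value $f(A)$ and gradient
\[
\frac1n\sum_{i=1}^n h_1(w^Tx_i+b)\,g_i .
\]
By Assumption~\ref{as:distinct} and Lemma~\ref{lem:corner} below, this gradient
is nonzero for some $(w,b)$. For that choice, a small step in $v$ against the
gradient gives a risk below $f(A)$.
\end{proof}

\subsection{A lemma on one neuron}

\begin{lemma}\label{lem:corner}
Let $h$ be piecewise linear and not affine, let $x_1,\dots,x_n\in\R^{d_0}$ be
distinct, and let $g_1,\dots,g_n\in\R^m$ with $g_k\ne0$ for some $k$. Then
$\sum_i h(w^Tx_i+b)\,g_i\ne0$ for some $w$ and $b$.
\end{lemma}

\begin{proof}
Take a turning point $t$ and a $\delta>0$ such that $(t-\delta,t+\delta)$
contains no other turning point. Choose $w$ outside the finitely many
hyperplanes $(x_i-x_k)^\perp$, $i\ne k$, and scale it so that
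$0<|w^T(x_i-x_k)|<\delta$ for all $i\ne k$. At $b=t-w^Tx_k$, the $k$-th summand
is not differentiable in $b$, while every other summand is. Hence the sum is
not a differentiable function of $b$, and so it is not identically zero.
\end{proof}

\section{Proofs of Proposition \ref{prop:coercive}, Proposition
\ref{prop:counter}, and Corollary \ref{cor:flat}}\label{app:premise}

\subsection{Coercive losses}

\begin{proof}[Proof of Proposition \ref{prop:coercive}]
As $A$ ranges over the affine maps, $(A(x_1),\dots,A(x_n))$ ranges over a linear
subspace of $\R^{mn}$. Each $l(y_i,\cdot)$ is bounded below, so the continuous
function $\sum_i l(y_i,u_i)$ tends to $+\infty$ as
$\|(u_1,\dots,u_n)\|\to\infty$. It therefore attains its minimum on that
subspace.
\end{proof}

\subsection{A loss surface without local minima}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $h(z)=\max(z,z/2)$ and
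\[
x_1=(-1,0),\quad x_2=(0,0),\quad x_3=(1,0),\quad x_4=(0,1),
\]
with labels $e_1,e_2,e_1,e_1$. Since $x_2$ is the midpoint of $x_1$ and $x_3$,
no affine map fits the labels or strictly separates the classes.

The difference between the two outputs of the network has the form
\[
F(x)=c+\sum_j a_j\,h(w_j^Tx+b_j),
\]
where $a_j$ is the first outgoing weight of neuron $j$ minus the second. The
$i$-th loss is $\varphi_i(F(x_i))$, where $\varphi_i(z)=\log(1+e^{-z})$ for
$i\ne2$ and $\varphi_2(z)=\log(1+e^{z})$. No $\varphi_i'$ has a zero. Let $s_j$
be the second coordinate of $w_j$. It affects only the fourth sample, through
the strictly increasing function $s_j\mapsto h(s_j+b_j)$.

Suppose that $\theta$ minimizes $\risk$ on an open ball around $\theta$. If some
$a_j\ne0$, then $\risk$ is strictly monotone in $s_j$, which is impossible.
Hence all $a_j=0$, and $F\equiv c$ whatever the value of $s_1$. Every small
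change of $s_1$ thus gives another minimizer on the ball. At each of these, the
derivative of $\risk$ in the first outgoing weight of neuron $1$ must vanish:
\[
\sum_{i=1}^3\varphi_i'(c)\,h(w_1^Tx_i+b_1)+\varphi_4'(c)\,h(s_1+b_1)=0 .
\]
The first three terms do not depend on $s_1$ and the last is strictly monotone
in $s_1$, a contradiction.
\end{proof}

\subsection{Flat pieces}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
Let $h_1$ be constant on an open interval $I$, and let $u^*\in\R^m$ be a local
minimizer of $f$ among constant maps. For $p\in I$, take
$T_1\equiv(p,\dots,p)$ and $T_L\equiv u^*$, and set any other layers to zero.
For nearby parameters, the first-layer pre-activations stay in $I$. All samples
then receive one common prediction, which is close to $u^*$. So each $p\in I$
gives a local minimum of risk $f(u^*)$. Neither \eqref{eq:risk} nor Step (b)
used the minimality of $A$. Applied to $A\equiv u^*$, they show that these
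minima are spurious.

For the cross-entropy loss, let $\pi$ be the vector of class frequencies, all
positive. The risk of the constant prediction $u$ is convex with gradient
$\operatorname{softmax}(u)-\pi$, so $u^*=\log\pi$ minimizes it.
\end{proof}

\end{document}
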